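# SEMI-DEFINITE BFGS UPDATES ALONG RANDOMIZED DIRECTIONS WITH APPLICATIONS TO LOW-RANK APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS formula maps a positive semi-definite matrix of rank $r$ to another such matrix, so it can be iterated on $r$ vectors without truncation. This paper shows that the iteration is a method of low-rank approximation. Suppose that the target is positive definite and that the directions are independent and contain a small Gaussian component. From every start, the accumulated squared secant residual (capped at one per step) is with high probability within a logarithmic factor of that of any prescribed matrix of rank $r$, apart from a start-up term. The logarithm cannot be removed. For identically distributed directions and a start of Nyström form, damping the restoration step brings the factor arbitrarily close to one in expectation. No eigenvalue gap is assumed.

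As a consequence, Oja's method, run with exactly $r$ vectors on $T$ slightly perturbed samples, has expected excess error $O(\log(2nT)(\sqrt{r\delta/T}+r/T))$ at a random iterate. This holds for every distribution of unit vectors in $R^n$ whose best rank-$r$ error is at most $\delta$, and in general no estimator can improve on it by more than the logarithm. The proofs rest on a determinant identity by which a forward BFGS step is exchanged for a backward DFP step.

**Key words.** BFGS update, DFP update, rank reduction, rank restoration, low-rank approximation, Oja's method, streaming principal components

**AMS(MOS) subject classifications.** 65F55, 65K05, 90C53, 62H25

## 1. Introduction.

Quasi-Newton methods learn a symmetric positive definite matrix $A\in R^{n\times n}$, usually the Hessian at a minimizer, from pairs of vectors $s$ and $y\approx As$. The BFGS update of an approximation $H$ to $A$ is

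$$H_+:=H-\frac{Hss^TH}{s^THs}+\frac{yy^T}{s^Ty},\tag{1}$$

and the DFP update of an approximation $K$ to $A^{-1}$ is

$$K_+:=K-\frac{Kyy^TK}{y^TKy}+\frac{ss^T}{s^Ty}.\tag{2}$$

Much of the success of (1) is attributed to its ability to correct itself. Let

$$e(H,s):=\frac{(As-Hs)^TA^{-1}(As-Hs)}{s^TAs}\tag{3}$$

be the squared relative secant residual, a scaled form of the quantity in the Dennis–Moré criterion [9]. If $H$ starts positive definite and the relative errors in the $y$'s are summable, then the residuals (3) are summable. Byrd and Nocedal [6] derive this from the function $\operatorname{tr}H-\log\det H$. Explicit rates are known for random directions [11, 14]. All of these results concern nonsingular matrices, which require storage of order $n^2$.

Chu, Funderlic and Golub [8] separated (1) into a *rank reduction* and a *rank restoration*. Their restoration theorem does not require $H$ to be nonsingular: if $H$ is semi-definite of rank $r$, and $s^THs$ and $s^Ty$ are positive, then $H_+$ is semi-definite of rank $r$. Thus (1) can be run indefinitely with $O(nr)$ storage and $O(nr)$ arithmetic per update. Limited memory methods achieve such economy by discarding old pairs [16] or by truncating a spectrum [5]. Here the reduction step itself decides what is forgotten.

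Our question is whether it decides well. The determinant of $H$ is zero and the residuals need not tend to zero. The best one can ask is that the iterates compete with the best matrix of rank $r$.

We also modify the restoration step. Call $H$ a *Nyström matrix* if $H=AZ(Z^TAZ)^{-1}Z^TA$ for some $Z$ of full column rank. By [8, Lemma 2.4] these are exactly the symmetric matrices with $\operatorname{rank}(A-H)=n-\operatorname{rank}(H)$. For such an $H$, for $y=As$ and for $0<\theta\le1$, the *damped update* is

$$H_+:=H-\frac{Hss^TH}{s^THs}+\frac{pp^T}{[1-\theta(2-\theta)(1-c)]\,s^THs},\qquad c:=\frac{s^THs}{s^Ty},\quad p:=(1-\theta)Hs+\theta cy.\tag{4}$$

The choice $\theta=1$ gives (1).

We prove two theorems. Both assume independent directions that satisfy a nondegeneracy condition, which a tiny Gaussian perturbation ensures. The first allows the directions to be otherwise arbitrary, and shows that (1) accumulates at most a logarithmic multiple of the residual of any prescribed matrix of rank $r$, plus a start-up term. The second assumes a common distribution, and shows that (4) with small $\theta$ has average expected residual within a factor $1+\epsilon$ of the minimum, plus a term that decays like $1/T$. The directions here are probes, as in [11, 14]. They are not the steps of the minimization.

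In the inner product defined by $A$, update (4) moves the range of $H$ as in Oja's method for principal components [17]. Update (1) moves it as in the GROUSE method [4] with the greedy step. The equivalence of those two methods is due to Balzano [3]. The closest earlier results therefore come from that literature.

Zhang and Balzano [22] proved global convergence of GROUSE for random data lying exactly in a subspace. The analyses of Oja's method in [12, 13] assume an eigenvalue gap. For $r=1$, Shamir [19] removed the gap, and Price and Xun [18] treated adversarial streams with a dominant eigenvalue. For general $r$ and no gap, Allen-Zhu and Li [1] obtain each of the $r$ Rayleigh quotients to accuracy $\rho$ from about $r/\rho^2$ samples. Adding these errors gives total error $\epsilon$ from about $r^3/\epsilon^2$ samples, and a staged variant in [1] saves a factor $r$ in the corresponding subspace bounds.

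The optimal count $r/\epsilon^2$ is reached by methods whose iterates may have rank $n$ [2, 21], or by sketches with about $r/\epsilon$ vectors [10]. Corollary 3.3 reaches it, up to logarithms, with exactly $r$ vectors, and the count decreases further when the optimal error is small. To our knowledge both theorems are new for general $r$.

The proofs do not follow the iterates toward a dominant subspace. Instead, a second iteration starts at the comparison subspace and runs through the same data backward in time. A determinant identity shows that the two runs accumulate the same logarithmic loss, up to boundary terms. When the backward run strays, we repair it in one direction, and the repair costs only a logarithm. Applying a transposed matrix product to the leading eigenvector is an idea used for $r=1$ in [13, 19]. The determinant identity and the repairs are what allow arbitrary rank and arbitrarily long runs.

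In §2 we prove the identity and the one-step estimates. In §3 we prove the two theorems, apply the second to low-rank approximation, and give lower bounds for both. In §4 we summarize and state what remains open.

## 2. Preliminaries.

Fix $1\le r\le n$. Norms are Euclidean or spectral, and $\operatorname{adj}$ denotes the adjugate. We begin with a factored form of reduction and restoration. Its rank statement is a special case of [8, Theorem 3.3].

LEMMA 2.1. (Column Exchange Lemma) *Let $H$ be positive semi-definite of rank $r$, and let $s^THs>0$. Then $H=YY^T$ for an $n\times r$ matrix*

$$Y=[\,Hs/\sqrt{s^THs},\;Y'\,],\qquad Y'^Ts=0.$$

*The matrix $[p,Y']$ has rank $r$ whenever $s^Tp\ne0$. For every vector $p$ and every $n\times r$ matrix $W$,*

$$\sqrt{s^THs}\,\det(W^T[p,Y'])=s^TY\operatorname{adj}(W^TY)W^Tp.\tag{5}$$

*Proof.* Multiply any $n\times r$ factor of $H$ on the right by an orthogonal matrix so that $Y^Ts=\sqrt{s^THs}\,e_1$. This gives the stated form. The columns of $Y'$ are independent and lie in $s^\perp$, which gives the rank statement. By Cramer's rule the determinant in (5) is $e_1^T\operatorname{adj}(W^TY)W^Tp$. □

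Thus the reduction step deletes the first column of $Y$, and the restoration step supplies a new one. For matrices $H=YY^T$ and $K=WW^T$ of rank $r$, put $\langle H,K\rangle:=\det(W^TY)^2$. This number does not depend on the choice of the $n\times r$ factors.

LEMMA 2.2. (Reciprocity Lemma) *Let $s^Ty>0$, and let $H_+$ and $K_+$ be given by (1) and (2). Then*

$$s^THs\,\langle H_+,K\rangle=\frac{\left(s^TY\operatorname{adj}(W^TY)W^Ty\right)^2}{s^Ty}=y^TKy\,\langle H,K_+\rangle,\tag{6}$$

*each equality holding whenever the update in it is defined.*

*Proof.* The middle term does not depend on the choice of factors. The first equality is the square of (5) with $p=y/\sqrt{s^Ty}$. Transposition shows that the middle term is unchanged when $(Y,s)$ and $(W,y)$ are interchanged, which gives the second. □

For $r=n$ this is the classical formula $\det H_+=\det H\cdot s^Ty/s^THs$. For $r<n$ the second matrix $K$ makes up for the missing determinant.

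Updates (1) and (4) commute with congruence, so we work with

$$B:=A^{-1/2}HA^{-1/2},\qquad x:=A^{1/2}s/\|A^{1/2}s\|.\tag{7}$$

The target is now $I$, the residual (3) is $\|x-Bx\|^2$, and Nyström matrices become orthogonal projectors.

We use the same letter for an $r$-dimensional subspace and for a matrix whose columns are an orthonormal basis of it. Let $P_V:=VV^T$, and define

$$\ell(x,V):=1-\|P_Vx\|^2,\qquad J(W,V):=\log\det(W^TV)^2\le0,$$

$$\phi(x,V):=-\log[1-\theta(2-\theta)\ell(x,V)]\ \ge\ \theta(2-\theta)\ell(x,V).$$

Suppose that $c=\|P_Vx\|^2>0$, and let $v:=P_Vx/\sqrt c$. Update (4) maps $P_V$ to the projector onto the subspace $F_xV$ spanned by $V\cap x^\perp$ and the vector

$$(1-\theta)v+\theta\sqrt c\,x.\tag{8}$$

Indeed, this vector is orthogonal to $V\cap x^\perp$, and its squared length is $1-\theta(2-\theta)(1-c)=e^{-\phi(x,V)}$. For $\theta<1$ we have $F_xV=(I+\frac{\theta}{1-\theta}xx^T)V$, which is Oja's step.

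Define, up to a common sign that depends on the bases,

$$R(W,V):=V\operatorname{adj}(W^TV)W^T,\qquad S(W,V):=(1-\theta)\det(W^TV)I+\theta R(W,V).$$

Insert (8) in (5) and use $S(V,W)=S(W,V)^T$. We obtain the damped form of (6),

$$\log\left(x^TS(W,V)x\right)^2=J(W,F_xV)-\phi(x,V)=J(F_xW,V)-\phi(x,W).\tag{9}$$

Call two $r$-dimensional subspaces *neighbors* if their intersection has dimension at least $r-1$. In particular $W$ is a neighbor of itself and of $F_xW$. For a square matrix $M$ let $w(M):=\max_{\|u\|=1}|u^TMu|$. The next lemma shows that the quadratic form in (9) is large somewhere as soon as one neighbor of $W$ is well aligned with $V$.

LEMMA 2.3. (Neighbor Lemma) *Let $R=R(W,V)$ and $S=S(W,V)$. If $W'$ is a neighbor of $W$ and $\|G-I\|\le1/4$, then*

$$J(W',V)\le\log\|R\|^2,\qquad w(S)\ge\frac\theta2\|R\|,\qquad w(RG)\ge\frac14\|R\|.$$

*Proof.* Choose bases of principal vectors $v_i$, $w_i$, so that $W^TV=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r\ge0$. Then

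$$R=\sum_i\Big(\prod_{j\ne i}\sigma_j\Big)v_iw_i^T,\qquad\|R\|=\sigma_1\cdots\sigma_{r-1}.$$

Choose an orthonormal basis of $W'$ whose first $r-1$ vectors lie in $W$. The first $r-1$ rows of $W'^TV$ span a volume of at most $\sigma_1\cdots\sigma_{r-1}$, and the last row has length at most one. This proves the first inequality.

The unit vector $u$ along $v_r+w_r$ is orthogonal to $v_i$ for $i<r$. Hence $u^TRu=\|R\|(1+\sigma_r)/2\ge\|R\|/2$. The other two inequalities follow because $\det(W^TV)\ge0$ and $|u^TR(G-I)u|\le\|R\|/4$. □

We say that a random unit vector $x$ is *$\beta$-spread* if

$$\Pr\{|x^TMx|<\eta\,w(M)\}\le\beta\sqrt\eta\qquad\text{for all }M\text{ and all }\eta>0.\tag{10}$$

Necessarily $\beta\ge1$, and $x^TMx\ne0$ almost surely when $w(M)>0$. In that case the variable $Z=(w(M)/|x^TMx|)^{1/2}$ satisfies $\Pr\{Z>t\}\le\beta/t$. Therefore $\mathbb E\log Z\le1+\log\beta$, that is,

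$$\mathbb E\log(x^TMx)^2\ge\log w(M)^2-4(1+\log\beta).\tag{11}$$

Our bounds for a fixed target depend on $\beta$ only through its logarithm. The following elementary estimate is of Carbery–Wright type [7].

LEMMA 2.4. *Let $\xi=\xi_0+\zeta$, where $\zeta$ is a centered Gaussian vector, independent of $\xi_0$, with covariance at least $\sigma^2I$. Then $\xi/\|\xi\|$ is $\beta$-spread with $\beta=3(\mathbb E\|\xi\|^2)^{1/2}/\sigma$.*

*Proof.* Since $\beta\ge3$, we may assume $\eta\le1/2$. We may also take $M$ symmetric, with $\|M\|=1$ and $Mu=u$ for a unit vector $u$.

Write $\zeta$ as $\sigma\gamma u$ plus an independent Gaussian vector, where $\gamma$ is standard normal, and condition on everything except $\gamma$. Then $\xi=tu+\xi'$, where $\xi'\perp u$ is fixed and $t$ has density at most $1/(\sigma\sqrt{2\pi})$. Put $d=\|\xi'\|$ and $m=\xi'^TM\xi'$, so that $|m|\le d^2$.

The event in (10) is $|t^2+m|<\eta(t^2+d^2)$. It forces $t^2\le3d^2$, and hence $|t^2+m|\le4\eta d^2$. Such $t$ form a set of measure at most $2d\sqrt{8\eta}$. The conditional probability is therefore at most $3d\sqrt\eta/\sigma$, and $d\le\|\xi\|$. □

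Let $\kappa$ be the condition number of $A$, and let $g$ denote a standard Gaussian vector. If $s=g$, then the vector $x$ in (7) is $3\sqrt{n\kappa}$-spread. If $s=\bar s+\nu g$ with any $\|\bar s\|\le1$ independent of $g$, then $x$ is $3\sqrt{\kappa(n+\nu^{-2})}$-spread.

We next adapt the argument of [6] to singular matrices. Let $\det^+B$ be the product of the $r$ nonzero eigenvalues of $B$, and put

$$\psi(B):=\operatorname{tr}B-\log{\det}^+B-r\ge0.$$

Note that $\psi$ vanishes on projectors.

LEMMA 2.5. (Trace-Determinant Lemma) *Let $B$ be positive semi-definite with $r$-dimensional range $V$, and let $x$ be a unit vector with $x^TBx>0$. Let $y=Gx$, where $G$ is symmetric and $\epsilon:=\|G-I\|\le1/4$. Let $B_+$ be the BFGS update of $B$ by the pair $(x,y)$, and let $V_+$ be its range. If $R=R(W,V)$ and $x^TRy\ne0$, then $J(W,V_+)$ is finite and*

$$\tfrac14\min\{1,\|x-Bx\|^2\}\le\psi(B)-\psi(B_+)+2\epsilon+J(W,V_+)-\log(x^TRy)^2.\tag{12}$$

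*Proof.* Put $q=x^TBx$, $c=\|P_Vx\|^2$, $u=q/c$ and $v=\|Bx\|^2/q$. Since $q\le\sqrt c\,\|Bx\|$, we have $v\ge u$. The first equality of (6) with $K=P_W$ reads

$$q\,({\det}^+B_+)\,e^{J(W,V_+)}=({\det}^+B)\,(x^TRy)^2/x^Ty.$$

Moreover $\operatorname{tr}B_+=\operatorname{tr}B-v+\|y\|^2/x^Ty$, where $\|y\|^2/x^Ty\le1+\epsilon$, and $\log x^Ty\le\epsilon$. The right side of (12) is therefore at least

$$v-1-\log q=-\log c+(u-1-\log u)+(v-u).$$

All three terms on the right are nonnegative. If $u>2$, the middle one exceeds $1/4$. If $u\le2$, it is at least $(u-1)^2/4$, and (12) follows from

$$\|x-Bx\|^2=(1-c)+c\,[(u-1)^2+u(v-u)].\qquad\square$$

The last lemma controls the backward run. Fix an $r$-dimensional subspace $U$, and call $W$ *close* if its principal angles with $U$ are all at most $\pi/4$. A close subspace is the graph $\{a+Xa:a\in U\}$ of a linear map $X:U\to U^\perp$ with $\|X\|\le1$.

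LEMMA 2.6. (Repair Lemma)

1. *Let $W$ be close. Write the unit vector $x$ as $a+b$ with $a\in U$ and $b\perp U$, and put $z:=b^T(b-Xa)$. Then $z^2\le2\,\ell(x,U)\,\ell(x,W)$. If $\theta|z|<1$ and $F_xW$ is defined, then*
$$\phi(x,W)+J(U,W)-J(U,F_xW)=-2\log(1-\theta z).\tag{13}$$
2. *If $W$ is not close, it has a neighbor $W^\circ$ with $J(U,W^\circ)\ge J(U,W)+\log2$.*

*Proof.* The matrix $Q=W(U^TW)^{-1}U^T$ projects onto $W$ along $U^\perp$. Thus $(I-Q)x=b-Xa$ and $\|I-Q\|\le\sqrt2$. Since $I-Q$ annihilates $W$, we get $\|b-Xa\|^2\le2\ell(x,W)$, which bounds $z$. Also $x^TQx=1-z$, so that

$$x^TS(U,W)x=\det(U^TW)(1-\theta z).$$

Now (13) is the first equality of (9) for the pair $(U,W)$.

For the second part, replace the principal vector of $W$ with the largest angle by its partner in $U$. One squared cosine rises from below $1/2$ to $1$, and the others are unchanged. □

## 3. Main Results.

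Both theorems use a *backward chain* of subspaces $W_T,W_{T-1},\dots,W_0$, each a neighbor of the next. Let $V_t$ be the range of $B_t$ after the update along $x_t$. We may assume $T>r$, since otherwise both bounds are trivial.

The chain starts at $W_T=U$. For $t>r$, the subspace $W_{t-1}$ is computed from $W_t$ and $x_t$ by a rule given in each proof. For $t=r,\dots,1$ we replace the principal vectors of $W_r$ with respect to $V_0$ by their partners, one at a time, so that $W_0=V_0$. With $J_t:=J(W_t,V_t)$ we then have

$$J_0=0,\qquad J_T\le0.\tag{14}$$

The subspace $W_t$ depends only on directions later than $x_t$, and $V_{t-1}$ only on earlier ones. Hence *$x_t$ is independent of the pair $(W_t,V_{t-1})$*. By (10) and Lemma 2.1, all forward and backward updates are almost surely defined and preserve the rank.

The first theorem concerns the unmodified BFGS formula. It allows the matrix that produces $y$ to vary and to depend on the past.

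THEOREM 3.1. (Self-Correction Theorem) *Let $A$ be positive definite, and let $s_1,\dots,s_T$ be independent directions whose normalizations (7) are $\beta$-spread. Let $A_t$ be symmetric matrices, each a function of $s_1,\dots,s_{t-1}$, with*

$$\epsilon_t:=\|A^{-1/2}A_tA^{-1/2}-I\|\le1/4.$$

*Let $H_0$ be any positive semi-definite matrix of rank $r$, and let $H_t$ be the update (1) of $H_{t-1}$ by the pair $(s_t,A_ts_t)$. Fix a matrix $C$ of rank at most $r$ and a number $0<\rho<1$, and put $N=4\beta T/\rho$. Then, with probability at least $1-\rho$,*

$$\sum_{t=1}^T\min\{1,e(H_{t-1},s_t)\}\le4\psi(B_0)+200\log N\left[r+\sum_{t=1}^Te(C,s_t)+\sum_{t=1}^T\min\{1,N^2\epsilon_t\}\right].\tag{15}$$

*Proof.* Take $\theta=1$, so that $S=R$. Let $U$ contain the range of $A^{-1/2}CA^{-1/2}$. Then $\ell_t:=\ell(x_t,U)\le e(C,s_t)$.

We first construct the chain and bound its cost. For $t>r$ there are three kinds of step.

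- *Ordinary:* if $W_t$ is close and $\ell_t\le1/8$, let $W_{t-1}=F_{x_t}W_t$.
- *Repair:* if $W_t$ is not close, let $W_{t-1}=W_t^\circ$.
- *Idle:* otherwise let $W_{t-1}=W_t$.

Let $O$ be the set of ordinary steps, and let $k_1$ and $k_2$ count the repairs and the idle steps. For $t\in O$ put $\phi_t=\phi(x_t,W_t)\ge\ell(x_t,W_t)$. In Lemma 2.6 we then have $|z|\le1/2$, so the right side of (13) is at most

$$(4\log2)|z|\le4\sqrt{\ell_t\phi_t}\le\tfrac12\phi_t+8\ell_t.$$

Sum the changes of $J(U,W_t)$ over $t>r$, and use $J(U,W_T)=0\ge J(U,W_r)$. This gives

$$\tfrac12\sum_{t\in O}\phi_t+k_1\log2\le8\sum_{t\in O}\ell_t.$$

Every idle step has $8\ell_t>1$. With $\Gamma:=4\log N\ge2\log2$, and since $8/\log2<12$, it follows that

$$\sum_{t\in O}\phi_t+\Gamma(k_1+k_2)\le12\,\Gamma\sum_{t=1}^T\ell_t.\tag{16}$$

We now compare the two runs. Put $G_t=A^{-1/2}A_tA^{-1/2}$, $y_t=G_tx_t$ and $R_t=R(W_t,V_{t-1})$. The pair $(R_t,G_t)$ is independent of $x_t$. Apply (10) with $\eta=4/N^2$ to $R_t$ and to $R_tG_t$, and use Lemma 2.3. Outside an event of probability at most $2T\cdot2\beta/N=\rho$, we have for all $t$

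$$|x_t^TR_tx_t|\ge2\|R_t\|/N^2,\qquad|x_t^TR_ty_t|\ge\|R_t\|/N^2.\tag{17}$$

Assume (17). Since $W_{t-1}$ is a neighbor of $W_t$, Lemma 2.3 gives $\log\|R_t\|^2\ge J_{t-1}$. Hence at every step

$$\log(x_t^TR_ty_t)^2\ge J_{t-1}-\Gamma.\tag{18}$$

By (14), (18) and Lemma 2.5, induction shows that every $J_t$ is finite and every $R_t$ is nonzero.

At an ordinary step we can do better. By (9), $\log(x_t^TR_tx_t)^2=J_{t-1}-\phi_t$. By (17),

$$\frac{|x_t^TR_ty_t|}{|x_t^TR_tx_t|}\ge\max\left\{\frac1{N^2},\;1-\frac{N^2\epsilon_t}2\right\}.$$

Put $m_t=\min\{1,N^2\epsilon_t\}$. Use the first entry of the maximum if $m_t=1$, and the second otherwise. Since $\Gamma\ge2$, in both cases

$$\log(x_t^TR_ty_t)^2\ge J_{t-1}-\phi_t-\Gamma m_t.\tag{19}$$

Finally, sum (12) over $t$ with $W=W_t$. Use (19) for $t\in O$ and (18) for the other $r+k_1+k_2$ steps. Both $\psi(B_t)$ and $J_t$ telescope, and $2\epsilon_t\le\Gamma m_t$. By (14) and (16),

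$$\tfrac14\sum_t\min\{1,e(H_{t-1},s_t)\}\le\psi(B_0)+\Gamma\Big[r+12\sum_t\ell_t+2\sum_tm_t\Big],$$

which implies (15). □

If $A_t=A$ and $H_0$ is a Nyström matrix, then no residual exceeds one, and the first and last terms on the right of (15) vanish. Because $H_0$ is arbitrary, the bound then holds on any prescribed interval of time, with a matrix $C$ chosen for that interval. The update therefore follows a changing subspace without being restarted.

If the $A_t$ are values of a Lipschitz continuous Hessian along a linearly convergent iteration, the last sum in (15) is $O(\log N)$, with a constant depending on the rate. That iteration may itself use the matrices $H_t$.

The factor $\log N$ cannot be replaced by one of smaller order. To see this, let $n=3$, $r=2$, $A_t=A=I$ and $H_0=I-e_2e_2^T$. Then $H_t=I-f_tf_t^T$, where $f_t$ is the normalized projection of $f_{t-1}$ onto $x_t^\perp$. The residual at step $t$ is $(f_{t-1}^Tx_t)^2$.

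Let $k$ be large and $T=4^k$. Use the directions $u_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4,0)^T$, $j=1,2,\dots$, with $e_3$ inserted at every $k$th step, and add independent noise $16^{-k}g$ to each. With probability tending to one, every $x_t$ is within $4^{-k}$ of its nominal value.

Put $h=|f^Te_3|$ and $d=|f^Tu_j|$, where $u_j$ is the latest planar direction (initially $u_0=e_1$). Suppose that both are $O(2^{-k})$. A planar step then has residual $\frac12+o(1)$, and it gives $h_+\le2(h+4^{-k})$ and $d_+\le4^{-k}$. A step along $e_3$ gives $h_+\le4^{-k}$ and moves $f$ by $O(2^{-k})$. By induction, $h\le3\cdot2^{-k}$ and $d=O(2^{-k})$ throughout.

The total residual is thus $(\frac12+o(1))T$, whereas $C=\operatorname{diag}(1,1,0)$ has total residual $(1+o(1))T/k$. For fixed $\rho$, Lemma 2.4 gives $\log N=O(k)$.

This example exploits the order of the directions. When they have a common distribution, damping makes repairs rare, and the logarithm disappears from the leading term. For a positive semi-definite matrix $\Sigma$, let $\delta_r(\Sigma)$ be the sum of all but its $r$ largest eigenvalues.

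THEOREM 3.2. (Near-Optimality Theorem) *Let $A$ be positive definite. Let $s_1,\dots,s_T$ be independent and identically distributed, with $\beta$-spread normalizations $x_t$. Put $\Sigma=\mathbb E\,x_1x_1^T$ and $\delta=\delta_r(\Sigma)$. Let $H_0$ be any Nyström matrix of rank $r$, and let $H_t$ be given by (4) with $0<\theta\le1/3$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\,e(H_{t-1},s_t)\le\delta+\log\frac{4\beta}\theta\left(18\,\theta\delta+\frac{3r}{\theta T}\right).\tag{20}$$

*Moreover, $\delta$ is the minimum of $\mathbb E\,e(C,s_1)$ over all matrices $C$ of rank at most $r$.*

*Proof.* For a fixed subspace $V$ we have $\mathbb E\,\ell(x_1,V)=\operatorname{tr}(I-P_V)\Sigma\ge\delta$. Equality holds for a subspace $U$ spanned by $r$ leading eigenvectors of $\Sigma$. This proves the last assertion, and we use this $U$ for the chain.

For $t>r$, let $W_{t-1}=F_{x_t}W_t$ if $W_t$ is close, and let $W_{t-1}=W_t^\circ$ otherwise. As before, $O$ is the set of ordinary steps, $k_1$ is the number of repairs, and $\phi_t=\phi(x_t,W_t)$. The kind of step $t$ is now determined by $W_t$ alone, so it is independent of $x_t$.

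We first bound the cost of the chain. Condition on a close $W_t$ and apply Lemma 2.6. Since $U$ is invariant under $\Sigma$, we have $\mathbb E\,ab^T=0$. Therefore

$$\mathbb E\,z=\delta,\qquad\mathbb E\,z^2\le2\delta,\qquad\theta|z|\le\sqrt2/3<1/2.$$

Because $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, the right side of (13) has conditional expectation at most

$$2\theta\delta+4\theta^2\delta=\mu+5\theta^2\delta,\qquad\mu:=\theta(2-\theta)\delta.$$

Summing the changes of $J(U,W_t)$ as before, we find

$$\mathbb E\sum_{t\in O}(\phi_t-\mu)+(\log2)\,\mathbb E\,k_1\le5\theta^2\delta T.$$

The first term is nonnegative, because $\mathbb E[\phi_t\mid W_t]\ge\mu$ by the minimality of $\delta$. With $\Gamma:=4\log(4\beta/\theta)\ge\log2$ we conclude that

$$\mathbb E\sum_{t\in O}\phi_t+\Gamma\,\mathbb E\,k_1\le\mu T+\frac{5\Gamma}{\log2}\,\theta^2\delta T.\tag{21}$$

We now compare the two runs. Put $S_t=S(W_t,V_{t-1})$. By (9),

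$$\phi(x_t,V_{t-1})=J_t-\log(x_t^TS_tx_t)^2.$$

At an ordinary step the logarithm equals $J_{t-1}-\phi_t$, again by (9). At any other step $W_{t-1}$ does not depend on $x_t$, and we condition on all the other directions. By (11) and Lemma 2.3, the conditional expectation of the logarithm is at least

$$J_{t-1}-2\log(2/\theta)-4(1+\log\beta)\ge J_{t-1}-\Gamma.$$

Since $\phi$ is bounded, these relations also show inductively that every $J_t$ is integrable. Sum over $t$ and use (14) and (21):

$$\theta(2-\theta)\sum_t\mathbb E\,\ell(x_t,V_{t-1})\le\sum_t\mathbb E\,\phi(x_t,V_{t-1})\le\mu T+\frac{5\Gamma}{\log2}\,\theta^2\delta T+\Gamma r.$$

Here $\ell(x_t,V_{t-1})=e(H_{t-1},s_t)$. Divide by $\theta(2-\theta)T$ and use $2-\theta\ge5/3$ to obtain (20). □

In applications the method can supply the perturbation itself. No spread condition on the data is then needed.

COROLLARY 3.3. *Let $0<\delta\le1$ and $\theta=\frac13\min\{1,\sqrt{r/(\delta T)}\}$. Let $g_t$ be standard Gaussian vectors and let $\tau$ be uniform on $\{0,\dots,T-1\}$, all independent of each other and of the data. There is an absolute constant $c_0$ for which the following hold.*

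1. *Let $\bar x_t$ be independent samples from any distribution of unit vectors whose second moment matrix $\bar\Sigma$ satisfies $\delta_r(\bar\Sigma)\le\delta$. Let $x_t$ be the unit vector along $\bar x_t+g_t/(T\sqrt n)$, and let $V_t=F_{x_t}V_{t-1}$, starting from any $r$-dimensional $V_0$. Then*
$$\mathbb E\operatorname{tr}(I-P_{V_\tau})\bar\Sigma-\delta_r(\bar\Sigma)\le c_0\log(2nT)\left(\sqrt{\frac{r\delta}T}+\frac rT\right).\tag{22}$$
2. *Let $A$ be positive definite with condition number $\kappa$ and $\delta_r(A)\le\delta\operatorname{tr}A$. At each step draw $i$ independently with probability $A_{ii}/\operatorname{tr}A$, and apply (4) with $s_t=e_i/\sqrt{A_{ii}}+g_t/(T\sqrt{\operatorname{tr}A})$. Then, from any Nyström matrix $H_0$ of rank $r$,*
$$\mathbb E\operatorname{tr}(A-H_\tau)-\delta_r(A)\le c_0\log(2n\kappa T)\left(\sqrt{\frac{r\delta}T}+\frac rT\right)\operatorname{tr}A.$$

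*Proof.* In the first part set $\kappa=1$. In the second set $\bar x_t=A^{1/2}e_i/\sqrt{A_{ii}}$, so that $\bar\Sigma=A/\operatorname{tr}A$ and $\operatorname{tr}(I-P_{V_t})\bar\Sigma=\operatorname{tr}(A-H_t)/\operatorname{tr}A$.

In both parts $x_t$ is the unit vector along $\bar x_t+\zeta_t$, where $\zeta_t$ is Gaussian with $\mathbb E\|\zeta_t\|^2=T^{-2}$ and covariance at least $I/(n\kappa T^2)$. Lemma 2.4 gives $\beta\le5T\sqrt{n\kappa}$. Since $\theta\ge1/(3\sqrt T)$, the logarithm in (20) is $O(\log(2n\kappa T))$.

For every $V$, the difference $|\ell(x_t,V)-\ell(\bar x_t,V)|$ is at most the sine of the angle between the two vectors, and so at most $\|\zeta_t\|$. Thus replacing $\Sigma$ by $\bar\Sigma$ changes $\operatorname{tr}(I-P_V)\Sigma$, and also its minimum over $V$, by at most $1/T$.

The left side of (20) equals $\mathbb E\operatorname{tr}(I-P_{V_\tau})\Sigma$. Both assertions now follow from

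$$\theta\delta\le\sqrt{r\delta/T},\qquad r/(\theta T)\le3\left(\sqrt{r\delta/T}+r/T\right).\qquad\square$$

The value $\delta=1$ is always admissible. Since $A-H_\tau$ is positive semi-definite, the second part bounds the error in the trace norm. The first part covers a rectangular matrix $M$ whose columns are drawn with probabilities proportional to their squared lengths and then normalized. In that case $\operatorname{tr}(I-P_V)\bar\Sigma=\|M-P_VM\|_F^2/\|M\|_F^2$. Each update is a rank-one change of one $n\times r$ array.

Finally we show that more storage would not improve (22) by more than the logarithm. The argument is a standard use of Assouad's method [20].

PROPOSITION 3.4. *Let $r\ge2$, $n\ge2r-1$, $0<\delta\le1/4$ and $T\ge r/\delta$. For every rule that computes an $r$-dimensional subspace $V$ from $T$ independent samples, there is a distribution of unit vectors with $\delta_r(\bar\Sigma)\le\delta$ and*

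$$\mathbb E\operatorname{tr}(I-P_V)\bar\Sigma-\delta_r(\bar\Sigma)\ge\frac1{13}\sqrt{\frac{(r-1)\delta}T}.$$

*Proof.* Put $p=\delta/(r-1)$ and $\gamma=(10pT)^{-1/2}<1/3$. Give one coordinate vector probability $1-2\delta$, and arrange $2r-2$ others in pairs. In each pair, let an independent fair coin decide which member has probability $p(1+\gamma)$ and which has $p(1-\gamma)$.

The optimal projector $P^*$ selects the first vector and the heavier member of each pair, so $\delta_r(\bar\Sigma)=\delta(1-\gamma)$. Since $P^*$ and $P_V$ have the same trace, the excess error is

$$\sum_j(\bar\Sigma_{jj}-p)\left(P^*_{jj}-(P_V)_{jj}\right).$$

Every term is nonnegative. A pair contributes at least $p\gamma$ unless its heavier member has the strictly larger diagonal entry in $P_V$.

Reversing one coin changes the law of the sample by relative entropy

$$2Tp\gamma\log\frac{1+\gamma}{1-\gamma}\le5Tp\gamma^2=\frac12.$$

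By Pinsker's inequality, any guess of that coin is wrong with probability at least $1/4$. The expected excess, averaged over the coins, is therefore at least $(r-1)p\gamma/4$, which exceeds the stated bound. □

This optimality refers to data that arrive as independent samples. If $A$ is fixed and the directions may be chosen adaptively, block Krylov methods [15] need fewer products than the second part of Corollary 3.3.

## 4. Summary and Conclusions.

The self-correcting property of the BFGS formula survives, in a competitive form, when the matrix is singular. For a positive definite target and independent, slightly perturbed directions, reduction followed by restoration stays within a logarithmic factor of any prescribed matrix of the same rank, after a start-up cost. For identically distributed directions, a damped restoration is nearly optimal in expectation. It yields a method for principal components that stores exactly $r$ vectors, needs no gap, and uses the optimal number of samples up to logarithms. Both results come from reading the duality between (1) and (2) as a reversal of time.

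We do not know whether the perturbation and the logarithm are needed in (22), or whether the bound holds for the last iterate. Independence of the directions is essential to our argument, because the backward run must not know the past. The behavior of the singular update along the steps of the minimization itself therefore remains open.
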